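# Gang EDF scheduling of periodic rigid tasks: the complexity of exact tests with a single period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goossens and Berten introduced three predictable variants of Gang scheduling (Limited Gang, Idling and Limited Slack Reclaiming) and gave an exact schedulability test for them under fixed task priorities. We determine what an exact test costs under EDF priorities. We consider rigid tasks with offsets, constrained deadlines, binary integer timing parameters and one common period. In this setting the fixed-priority test takes polynomial time for all three variants, but under EDF the variants separate.

For Limited Gang EDF with equal relative deadlines, schedulability is polynomial-time equivalent to solving mean-payoff games, and is polynomial on any fixed number of processors. If a single task may have a shorter deadline, it is NP-complete on eight processors. For the other two variants it is PSPACE-complete, even with implicit deadlines and with the numbers of tasks and processors both bounded by absolute constants. Their schedules can take arbitrarily many hyperperiods to repeat.

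## 1 Introduction

We study preemptive scheduling of periodic *rigid* tasks on identical processors: a job makes progress only while it holds a prescribed number of processors at once. A Gang scheduler scans the active jobs by priority and runs each one that still fits. This rule is not *predictable*, since the early completion of one job can make another one late.

Goossens and Berten [1] gave three modified schedulers and proved them predictable for every Fixed Job Priority assignment, including Earliest Deadline First (EDF). Their exact test, however, covers only Fixed Task Priority (FTP) assignments, where one simulation interval serves all three. We ask what happens under EDF. Does the schedule still repeat with the hyperperiod, and are the three schedulers still equally easy to verify?

**Related Work.** Kato and Ishikawa [2] proposed a sufficient test for Gang EDF, whose correctness is discussed in [3]. Dong and Liu [4] gave further sufficient conditions. We know of no earlier complexity classification of exact tests for Gang EDF or its predictable variants.

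For sequential constrained-deadline tasks under global EDF, Goossens and Meumeu Yomsi [5] used monotonicity to show that simulating $1+\sum_i C_i$ hyperperiods after the last offset suffices. Our Theorem 6 adapts their argument. Cycles longer than a hyperperiod have been observed for sequential tasks outside that setting [6]. The classical hardness results for periodic tasks [7, 8] use many different periods, as does the recent PSPACE-completeness of pinwheel scheduling [9]. They do not apply when a hyperperiod contains few jobs.

Möhring, Skutella and Stork [10] related mean-payoff games to scheduling with AND/OR precedence constraints. Our tasks are independent, and the AND/OR structure arises from competition for processors. Least fixed points of monotone maps are known to be NP-hard to compute in other representations [11, 12]. From [12] we borrow the idea of an iteration that climbs until it meets a satisfying assignment. The difficulty here is to build such a map from the few operations a schedule offers.

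**This Research.** We give all tasks the same period, so that a hyperperiod contains one job per task. This isolates the difficulty caused by the scheduler from that caused by a long hyperperiod. For such systems we obtain the following classification.

| Scheduler | Relative deadlines | Exact schedulability |
|---|---|---|
| All three variants, FTP | constrained | polynomial, by [1] |
| Limited Gang EDF | all equal | equivalent to mean-payoff games (Theorem 10); polynomial for a fixed number of processors (Theorem 11) |
| Limited Gang EDF | constrained | in NP; pseudo-polynomial; polynomial for a fixed number of tasks (Theorem 12) |
| Limited Gang EDF | all implicit but one | NP-complete on 8 processors (Theorem 13) |
| Idling or Limited Slack Reclaiming Gang EDF | all implicit | PSPACE-complete for bounded numbers of tasks and processors (Theorem 14) |

All the lower bounds come from one construction, in which a Gang schedule evaluates an arithmetic circuit once per period.

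**Paper Organization.** Section 2 gives the model. Section 3 studies periodicity, and Section 4 builds circuits out of tasks. Section 5 proves the classification, and Section 6 concludes.

## 2 Model and Definitions

### 2.1 Task and Job Model

A system $\tau$ has $n$ tasks and runs on $m$ identical processors. Task $\tau_i=(O_i,v_i,C_i,D_i,T_i)$ releases a job at each instant $O_i+kT_i$, $k\ge0$. The job has *width* $v_i\le m$. It needs $v_i$ processors simultaneously for at most $C_i$ time units, and is due $D_i$ units after its release. Deadlines are *constrained*, $D_i\le T_i$, and are *implicit* when $D_i=T_i$.

All parameters are integers. Timing parameters are written in binary and $m$ in unary. The hyperperiod is $P=\operatorname{lcm}(T_1,\dots,T_n)$, and $x^+$ denotes $\max(x,0)$.

A system is *single-rate* if $T_i=T$ and $O_i<2T$ for all $i$. On such a system the FTP test of [1] simulates at most $n+2$ periods, so it runs in polynomial time.

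### 2.2 Priority Assignment and Schedulers

An earlier absolute deadline gives a higher priority, and ties go to the lower task index. A job is *active* from its release until it has no work left.

**Definition 1 (Gang EDF).** At every instant, the active jobs are examined in priority order. A job runs if its width is at most the number of processors not yet allocated.

**Definition 2 (Limited Gang EDF [1]).** The examination stops at the first job that does not fit. Thus an active job runs exactly when it and the active jobs of higher priority have total width at most $m$.

The *Idling* variant [1] follows Definition 1, but treats a job that completes early as present until its budget $C_i$ is exhausted. The *Limited Slack Reclaiming* variant lends this unused budget to lower-priority jobs that are no wider.

The three variants are predictable [1]. A system is therefore *schedulable* by one of them exactly when no deadline is missed with all execution times equal to $C_i$, and we consider only this scenario. In it, Idling and Limited Slack Reclaiming both produce the schedule of Definition 1, so our results for Idling Gang EDF hold for both. When discussing periodicity, we identify a schedule with the set of tasks running at each instant.

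### 2.3 Mean-Payoff Games

A mean-payoff game is a directed graph on $V=V_1\uplus V_2$, with no sink, and with integer edge weights $\omega$ of absolute value at most $W\ge1$. Player $j$ chooses the next edge at the vertices of $V_j$. Player 1 *wins from* $u$ if she can force the lower limit of the average weight to be nonnegative.

For $f:V\to\mathbb N\cup\{\infty\}$, let
$$\Gamma(f)(u)=\begin{cases}\min_{(u,u')}\,(f(u')-\omega(u,u'))^+ & u\in V_1,\\ \max_{(u,u')}\,(f(u')-\omega(u,u'))^+ & u\in V_2.\end{cases}$$

**Lemma 3 ([13, 14]).** *Let $f^*$ be the least $f$ with $\Gamma(f)\le f$. Player 1 wins from $u$ if and only if $f^*(u)<\infty$, and in that case $f^*(u)\le |V|\,W$.*

Deciding the winner is in NP ∩ coNP [15]. A recent preprint gives a quasipolynomial algorithm [16], and another announces polynomial bounds [17]. Theorem 10 transfers such bounds to schedulability. None of our proofs depends on these preprints.

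## 3 Periodicity

### 3.1 Limited Gang EDF

We need the predictability of Limited Gang scheduling in the following form.

**Lemma 4.** *Consider two Limited Gang EDF schedules of jobs with the same releases, widths and priorities. Suppose that at some integer instant every job, released or not, has at most as much work left in the first as in the second. Then this holds at every later integer instant.*

*Proof.* In one time unit, the inequality can only be broken by a job that has the same positive amount of work left in both schedules and runs in the second. The higher-priority jobs active in the first schedule are also active in the second. By Definition 2, the job therefore runs in the first schedule too. ∎

In particular, deleting jobs cannot cause a deadline miss. Let $\tau'$ be $\tau$ with each $O_i$ reduced modulo $T_i$. The jobs of $\tau$ are jobs of $\tau'$, and the jobs of $\tau'$, shifted by a large multiple of $P$, are jobs of $\tau$. So one system is schedulable exactly when the other is. In all upper bounds for Limited Gang EDF we may thus assume $O_i<T_i$.

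**Definition 5 (Backlog).** A *backlog* is an integer vector $y$ with $0\le y_i\le C_i$. To run the system from $y$, add for each $i$ a job of $\tau_i$ released at $O_i-T_i$, with $y_i$ units left at time $0$. The backlog is *safe* if every job with deadline $d\le P$ has no work left at time $d^+$. In that case, $\Phi(y)_i$ is the work left at time $P$ of the job of $\tau_i$ released at $O_i-T_i+P$.

Since deadlines are constrained, $\Phi(y)$ accounts for all unfinished work released before $P$. By Lemma 4, if $y\le y'$ and $y'$ is safe, then $y$ is safe and $\Phi(y)\le\Phi(y')$.

**Theorem 6.** *A constrained-deadline system with $O_i<T_i$ is schedulable by Limited Gang EDF if and only if some safe backlog $y$ satisfies $\Phi(y)\le y$. In that case its schedule has period $P$ from time $P\sum_iC_i$ on.*

*Proof.* Let $y^k$ be the backlog at time $kP$, so $y^0=0$. If $y$ exists, induction shows that each $y^k$ is at most $y$, and hence safe.

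Conversely, suppose the system is schedulable. Every $y^k$ is safe, and $y^0\le y^1$ implies $y^k\le y^{k+1}$ for all $k$. The coordinate sum never exceeds $\sum_iC_i$, so $y^k=y^{k+1}$ for some $k\le\sum_iC_i$. ∎

### 3.2 Idling Gang EDF

Predictability alone does not give this periodicity.

**Lemma 7.** *A schedulable single-rate system with implicit deadlines can have an Idling Gang EDF schedule whose least period is $2P$.*

*Proof.* Take $m=3$ and
$$\tau_1=(0,1,1,3,3),\quad \tau_2=(0,2,2,3,3),\quad \tau_3=(0,1,1,3,3),\quad \tau_4=(1,1,2,3,3).$$
The schedule begins as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| running in $[t,t+1)$ | $\tau_1,\tau_2$ | $\tau_2,\tau_3$ | $\tau_4$ | $\tau_4,\tau_1,\tau_3$ | $\tau_2,\tau_4$ | $\tau_2,\tau_4$ |

All deadlines are met and no earlier work remains at time $6$, so these six columns repeat. ∎

At time $3$, the unfinished job of $\tau_4$ blocks $\tau_2$, which lets $\tau_3$ complete earlier. A larger backlog in one period thus gives a smaller one in the next. We will use this effect to compute negations.

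## 4 Circuits in a Gang Schedule

**Definition 8 (Circuit).** A *circuit* consists of gates $g_0,\dots,g_{N-1}$ and wires. A wire leads from one gate to a different gate and has an integer *shift*. Every gate has at least one wire attached. The last gate is the *alarm*, with one input and no output. Every other gate is one of the following:

- a **max** gate, with at most two inputs (its value is $0$ if it has none);
- a **min** gate, with two inputs;
- a **sum** gate, with two inputs, both of shift $0$;
- a **dist** gate, with two inputs $y,z$ and value $|y-z|$.

In round $0$ all gates have value $0$. In each later round they are evaluated in order. A wire from $g_i$ to $g_j$ with shift $c$ delivers $(a+c)^+$. Here $a$ is the value of $g_i$ in the current round if $i<j$, and in the previous round if $i>j$ (a *backward* wire). The alarm *fires* if it ever receives a positive value.

A max gate with one input copies a value. A max gate with no input, followed by a shift, supplies a constant.

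A circuit is *$B$-bounded*, for an integer $B\ge1$, if all shifts and all values delivered or computed in any round are at most $B$ in absolute value. Place the gates in order on a circle, and draw each wire forward along the circle. The *cutwidth* is the largest number of wires over the arc between two consecutive gates.

**Lemma 9.** *Given $B$, a $B$-bounded circuit with $N$ gates and cutwidth $w$, and a number $m\ge w+1$, one can construct in polynomial time a single-rate system on $m$ processors such that:*

1. *The period is $6BN$. There are at most three tasks per gate and one per wire. All deadlines are implicit, except for one task per sum gate.*
2. *If there is no dist gate, Limited Gang EDF misses a deadline if and only if the alarm fires.*
3. *If $m\ge w+2$, Idling Gang EDF misses a deadline if and only if the alarm fires.*

*Proof.* Each wire will be a job of width 1, whose completion time encodes the value on the wire.

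*Construction.* Put $L=6B$ and $T=NL$. The *frame* of $g_j$ in round $\rho$ is $[t,t+L)$, where $t=\rho T+jL$. Let $k$ be the number of wires that pass over $g_j$ without being attached to it, and put $h=m-1-k$. Then $h$ is at least the number of inputs of $g_j$ and at least its number of outputs. Under the hypothesis of item 3, $h\ge3$ at every dist gate.

The following jobs are released in the frame. Their tasks are indexed in the order listed.

| Gate | Job | Release | Width | Execution time |
|---|---|---|---|---|
| max | selector | $t$ | $h$ | $3B$ |
| min, sum | selector | $t$ | $h-1$ | $3B$ |
| sum | interrupter | $t+B$ | $1$ | $B$ |
| dist | selector | $t$ | $h-1$ | $B$ |
| dist | probe | $t$ | $1$ | $3B$ |
| all but the alarm | barrier | $t$ | $h$ | $B$ |
| all but the alarm | one carrier per outgoing wire | $t+4B$ | $1$ | $t'-t-4B+c$ |
| alarm | blocker | $t$ | $h$ | $1$ |
| alarm | sentinel | $t$ | $1$ | $T$ |

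For a carrier, $c$ is the shift of its wire. The instant $t'$ is the start of the next frame of the target gate, increased by $B$ if the wire is the second input of a sum gate. Since $L\le t'-t\le T-L+B$, the execution time of a carrier lies between $B$ and $T$.

Interrupters have relative deadline $B$, and all other jobs have relative deadline $T$. The sentinel and the carriers of backward wires are first released in round $0$. All other tasks are first released in round $1$. This proves item 1.

*Invariant.* We show that, until the alarm fires, the following holds at the start of each frame of a round $\rho\ge1$:

- Every earlier job other than carriers and sentinels has completed on time.
- Every earlier sentinel started at its release. Every earlier carrier started $a$ units after its release, where $a$ was the value of its source gate. None of these jobs has been preempted.

Such a carrier, if never preempted, completes at $t'+a+c$. This instant lies in $[t'-B,t'+B]$ and precedes its deadline.

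Round $0$ contains at most $w$ carriers and one sentinel. They all start at their release, so the invariant holds at time $T$.

*A frame other than the alarm's.* Suppose the invariant holds at the start $t$ of the frame. The older jobs that can still be active are the sentinel, the $k$ carriers of passing wires, and the input carriers. They have width 1, number at most $m$, and have priority over every job released in the frame except an interrupter. When an interrupter is released, the first input has already completed. Hence none of the older jobs is preempted.

The sentinel and the passing carriers stay active throughout $[t,t+5B)$. During that interval, exactly $h$ processors are left for the inputs and the new jobs.

Let $y,z\in[0,B]$ be the delivered values and $a$ the value of the gate. Within the frame, the inputs are active during $[t,t+y)$ and $[t,t+z)$, except that the second input of a sum gate is active during $[t,t+B+z)$. We claim that the barrier starts at $t+3B+a$. It needs all $h$ processors, so it waits exactly until the inputs, the selector and any probe or interrupter have completed.

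- **max.** The selector waits for all inputs, and completes at $t+a+3B$.
- **min.** The selector starts when the earlier input completes, and completes at $t+\min(y,z)+3B$.
- **sum.** The selector waits during $[t,t+y)$. The interrupter has priority over it and runs during $[t+B,t+2B)$, meeting its deadline. During $[t+B,t+B+z)$, the interrupter and the second input leave only $h-2$ processors, so the selector waits again. It completes at $t+3B+y+z$.
- **dist** (Definition 1 only). Say $y\le z$. During $[t,t+y)$ the selector does not fit, but the probe does, since $h\ge3$. During $[t+y,t+z)$ the selector and the remaining input fill all $h$ processors, since $z-y\le B$. Afterwards the probe runs without interruption. It completes last, at $t+3B+z-y$.

This proves the claim. The barrier runs during $[t+3B+a,t+4B+a)$, and $a\le B$. The new carriers, released at $t+4B$, therefore all start at $t+4B+a$. For the rest of the frame at most $w+1$ jobs are active, all of width 1. The invariant is restored.

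Only at a dist gate does a job run while a job of higher priority waits. At the other gates the analysis is valid under both Definitions 1 and 2.

*The alarm's frame.* The previous sentinel completes exactly at $t$. The passing carriers and the blocker take $m-1$ processors. If the input is $0$, the new sentinel takes the last processor at time $t$, and the invariant is restored. If the input is positive, its carrier holds that processor at time $t$. The sentinel then starts late and misses its deadline, since its execution time is $T$. ∎

## 5 Exact Schedulability Tests

### 5.1 Limited Gang EDF with Equal Deadlines

Let the system be single-rate with $D_i=D$ for all $i$. Priority order is then release order. List the jobs $J_1,J_2,\dots$ in this order, with releases $r_k$, widths $v(J_k)$ and completion times $f_k$.

From $r_k$ on, the total width of the active jobs preceding $J_k$ can only decrease. Hence $J_k$ is never preempted, and it starts at
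$$\min\Big\{t\ge r_k:\ \sum_{l<k,\ f_l>t}v(J_l)\le m-v(J_k)\Big\}.\tag{1}$$

**Theorem 10.** *Limited Gang EDF schedulability of single-rate systems with equal relative deadlines reduces in polynomial time to deciding the winner of a mean-payoff game with $O(n^2m)$ vertices. Conversely, a game with $E$ edges reduces in polynomial time to such a system with $O(E)$ tasks and processors, and with implicit deadlines.*

*Proof.* *From tasks to games.* Assume $O_i<T$, and number the tasks in the priority order of their first jobs. Put $\delta_{ij}=O_i-O_j$ for $j<i$, and $\delta_{ij}=O_i-O_j+T$ for $j>i$. For $R\in\mathbb Z^n$, define
$$H_i(R)=C_i+\min\Big\{s\ge0:\ \sum_{j\ne i,\ R_j-\delta_{ij}>s}v_j\le m-v_i\Big\}.$$
We claim that the system is schedulable if and only if some $R$ satisfies
$$H_i(R)\le R_i\le D\qquad(1\le i\le n).\tag{2}$$

Suppose all jobs before a job $J_k$ of $\tau_i$ meet their deadlines. Then only the preceding $n-1$ jobs can contribute to (1), and the one belonging to $\tau_j$ was released at $r_k-\delta_{ij}$. Given (2), induction on $k$ therefore shows that every job of $\tau_i$ has response time at most $R_i$. Conversely, a schedulable system eventually has period $T$ by Theorem 6, and its response times then satisfy $H(R)=R$ and $R_i\le D$. This proves the claim.

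Fix $i$, list the other tasks as $j_1,\dots,j_{n-1}$, and put $y_l=R_{j_l}-\delta_{ij_l}$. Set $M(l,b)=+\infty$ for $b\le0$, set $M(0,b)=-\infty$ for $b>0$, and otherwise let
$$M(l,b)=\max\big(M(l-1,b),\ \min(y_l,\ M(l-1,b-v_{j_l}))\big).$$
By induction, $M(l,b)>s$ exactly when the tasks $j_{l'}$ with $l'\le l$ and $y_{l'}>s$ have total width at least $b$. Therefore
$$H_i(R)=C_i+\max\big(0,\ M(n-1,m-v_i+1)\big).$$

Simplify away the infinite constants. Give each remaining min or max its own variable, required to be at least that min or max. By monotonicity, this preserves the solvability of (2). Finally, replace the constant $0$ by a variable $z$, and write the deadline constraints as $z\ge\max_i(R_i-D)$.

There are now $O(n^2m)$ variables. Each is bounded below by one min or max of terms of the form "variable plus constant". Adding the same integer to all variables preserves these inequalities, so they have an integer solution with $z=0$ exactly when they have a solution in $\mathbb N$. Over $\mathbb N$ they read $\Gamma(f)\le f$, for a game whose vertices are the variables.

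By Lemma 3, the system is schedulable exactly when player 1 wins from every vertex. A new vertex of player 2, with an edge to every other vertex, makes this a question about one vertex.

*From games to tasks.* Let $u_0$ be the initial vertex, $\nu=|V|$ and $U=2\nu W$. Consider the iteration
$$f^0=0,\qquad f^{\rho}=\min(U,\Gamma(f^{\rho-1})).$$
A $(U+W)$-bounded circuit of $O(E)$ min and max gates performs one iteration per round. Each edge $(u,u')$ becomes a backward wire, with shift $-\omega(u,u')$, from the gate holding $f(u')$. The alarm receives $(f^\rho(u_0)-\nu W)^+$.

If player 1 wins from $u_0$, then $f^\rho(u_0)\le f^*(u_0)\le\nu W$, so the alarm never fires.

Conversely, suppose it never fires. The iterates increase to some $f=\min(U,\Gamma(f))$ with $f(u_0)\le\nu W$. Divide $(\nu W,2\nu W]$ into $\nu$ intervals of length $W$. At most $\nu-1$ values of $f$ lie in them, so one interval $(a,a+W]$ contains none. Let $f'$ agree with $f$ where $f\le a$, and be infinite elsewhere.

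If $f(u)\le a$, then $f(u)=\Gamma(f)(u)$, since $a<U$. Any edge with $f(u')-\omega(u,u')\le f(u)$ has $f(u')\le a+W$, and hence $f'(u')=f(u')$. It follows that $\Gamma(f')\le f'$. As $f'(u_0)$ is finite, player 1 wins from $u_0$. Lemma 9 completes the reduction. ∎

On a fixed platform no game solver is needed. We combine a workload vector in the style of Kiefer and Wolfowitz [18] with nested binary search as in [19].

**Theorem 11.** *For every fixed $m$, Limited Gang EDF schedulability of single-rate systems with equal relative deadlines is decidable in polynomial time.*

*Proof.* Assume $O_i<T$. Process the jobs in order while maintaining a sorted vector $a_1\le\dots\le a_m$, initially zero. For a job with release $r$, width $v$ and execution time $C$, put $s=\max(r,a_v)$, replace $a_1,\dots,a_v$ by $s+C$, and sort.

This maintains the following invariant. For every $t$ not before the latest processed release, the number of entries above $t$ equals the total width of the processed jobs completing after $t$, capped at $m$. Indeed, given the invariant, (1) shows that $s$ is the job's start time. After the update, both quantities equal $m$ for $r\le t<s$. Both grow by $v$ for $s\le t<s+C$, and neither changes for larger $t$.

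Let $\Psi(a)$ result from sorting $a$, processing the $n$ jobs released in $[0,T)$, subtracting $T$ from all entries, and taking positive parts. Both $\Psi$ and the computed completion times are monotone in $a$, and $\Psi$ is nonexpansive in the maximum norm. Let $G=\min(\Psi,T)$ on $\{0,\dots,T\}^m$. If no job is late when processed from $a$, then $G(a)=\Psi(a)$.

Let $a^*$ be the least solution of $G(a)\le a$, which is the eventual value of $G^k(0)$. If the system is schedulable, these iterates describe its successive periods, so no job is late from $a^*$. Conversely, if no job is late from $a^*$, then $\Psi^k(0)\le a^*$ for all $k$, and the system is schedulable.

We compute $a^*$ by recursion on the dimension $d$, for any monotone nonexpansive $G$. Freeze the last coordinate at $b$, and let $\lambda(b)$ be the least solution in the other coordinates. The vector $\min(\lambda(b)+1,T)$ is a solution for $b+1$, so
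$$\lambda(b)\le\lambda(b+1)\le\lambda(b)+1.$$
Hence $G_d(\lambda(b),b)-b$ is nonincreasing, and it is nonpositive at $b=T$. Binary search finds the least $b$ at which it is nonpositive.

Any solution $(a',b')$ has $a'\ge\lambda(b')$, which forces $b'\ge b$. So $(\lambda(b),b)$ is the least solution. The recursion evaluates $G$ at most $O(\log(T+1))^m$ times. ∎

### 5.2 Limited Gang EDF with Constrained Deadlines

**Theorem 12.** *Limited Gang EDF schedulability of single-rate constrained-deadline systems is in NP. It is decidable in pseudo-polynomial time, and in polynomial time for every fixed $n$.*

*Proof.* One period contains $n$ releases and at most $2n$ completions, so safety and $\Phi$ can be evaluated in polynomial time. The first two statements follow from Theorem 6.

For fixed $n$, enumerate which $y_i$ vanish, which jobs complete in $(0,T]$, and the order, with ties, of all completions and releases. There are a bounded number of cases, and each determines the running jobs between consecutive events. Discard a case if some job does not run just before its completion.

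In each remaining case we require that completed jobs receive exactly their work, that the other jobs receive less, that $y$ is safe, and that $\Phi(y)\le y$. These conditions are linear in $y$ and the completion times. They form an integer program in at most $3n$ variables, and integer programming in fixed dimension is polynomial [20]. ∎

One preemption per period is enough to make the problem hard.

**Theorem 13.** *For every fixed $m\ge8$, Limited Gang EDF schedulability of single-rate constrained-deadline systems is NP-complete, even if all tasks but one have implicit deadlines.*

*Proof.* Let $\varphi$ be a CNF formula on variables $u_1,\dots,u_q$. By Lemma 9, it suffices to build a bounded circuit of cutwidth at most 7, with one sum gate and no dist gate, whose alarm never fires exactly when $\varphi$ is satisfiable.

*Integers as assignments.* Put $X=2^{q+1}$ and $b_i=X/2^i$. For $x\in\{0,\dots,X\}$, define
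$$a_0=x,\qquad s_i=a_{i-1}-b_i,\qquad a_i=|s_i|\qquad(1\le i\le q).$$
Then $0\le a_i\le b_i$. Say that $x$ makes $u_i$ true if $s_i\ge1$, and makes $\neg u_i$ true if $s_i\le-1$. This is a consistent partial assignment.

Every total assignment arises from some $x<X$. To find it, set $a_q=1$, and then $a_{i-1}=b_i\pm a_i$ with the desired sign. By induction $0<a_i<b_i$ for all $i$, so no $s_i$ vanishes and $a_0<X$.

Give the literal $u_i$ the *score* $(x+1-s_i)^+$, and $\neg u_i$ the score $(x+1+s_i)^+$. A literal is true at $x$ exactly when its score is at most $x$. Define
$$F(x)=\min\Big(X,\ \max_{\text{clauses }K}\ \min_{\ell\in K}\ \operatorname{score}(\ell)\Big).$$
For $x<X$, we have $F(x)\le x$ exactly when $x$ makes a literal true in every clause.

*Computing $F$ without negation.* We use a numerical form of the dual-rail technique for monotone circuits [21]. Put $\alpha_i=X+x+a_i$ and $\beta_i=X+x-a_i$. Then
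$$\alpha_{i-1}-b_i=X+x+s_i,\qquad \beta_{i-1}+b_i=X+x-s_i,$$
and therefore
$$\begin{aligned}\alpha_0&=X+2x, & \alpha_i&=\max(\alpha_{i-1}-b_i,\ \beta_{i-1}+b_i),\\ \beta_0&=X, & \beta_i&=\min(\alpha_{i-1}-b_i,\ \beta_{i-1}+b_i).\end{aligned}\tag{3}$$
The score of $u_i$ is $(\beta_{i-1}+b_i+1-X)^+$, and that of $\neg u_i$ is $(\alpha_{i-1}-b_i+1-X)^+$. Thus $F(x)$ is obtained from $2x$ using only min, max and shifts. In particular, $F$ is monotone. All terms in (3) lie in $[0,3X]$, so taking positive parts on wires does not alter them.

*The circuit.* The first gate is a sum gate. It receives $x$ on two backward wires and outputs $2x$. We then process the literal occurrences one at a time, clause by clause. Three wires hold $2x$, the minimum so far in the current clause, and the maximum over the completed clauses.

For each occurrence we run (3) afresh, starting from a copy gate for $2x$ and a constant gate. Before a step of (3), four wires hold two copies of each argument. The max gate consumes two of them and emits at most two, and the min gate then does the same. Gates whose values are not needed are omitted. The cutwidth is thus at most 7.

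The gate that outputs $F(x)$ feeds the two backward wires, and feeds the alarm with shift $1-X$. The circuit has polynomial size and is $3X$-bounded.

Round $\rho$ computes $F^\rho(0)$, and the alarm fires exactly when this value reaches $X$. If $\varphi$ is satisfiable, some $x<X$ has $F(x)\le x$, and by monotonicity all iterates are at most $x$. Otherwise $F(x)>x$ for every $x<X$, and the iterates reach $X$. ∎

### 5.3 Idling and Limited Slack Reclaiming Gang EDF

For the other two schedulers, both algorithms of Theorem 12 are ruled out unless P = PSPACE, and membership in NP is ruled out unless NP = PSPACE.

**Theorem 14.** *Idling Gang EDF schedulability of single-rate constrained-deadline systems is PSPACE-complete. It remains so for implicit deadlines under either one of the following restrictions:*

1. *$n\le n_0$ and $m=m_0$, for certain absolute constants $n_0$ and $m_0$;*
2. *all parameters are written in unary, with $n$ and $m$ part of the input.*

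*Proof.* Until a deadline is missed, the state at each time $kT$ with $k\ge2$ is one of at most $\prod_i(C_i+1)$ vectors of remaining work, and it determines the future. A simulation with a counter therefore decides schedulability in polynomial space.

On values in $\{0,1\}$, the operations min, max and $b\mapsto|1-b|$ are AND, OR and NOT. Circuits without sum gates can thus perform arbitrary Boolean computations.

*Restriction 2.* Take a polynomial-space Turing machine and an input. Encode configurations as bit strings, complementing bits where necessary so that the initial configuration is all zero. A Boolean circuit of polynomial size computes the next configuration, with halting configurations left unchanged. Feed it back through backward wires, and let the alarm fire on a rejecting configuration. This circuit is 1-bounded, so all parameters produced by Lemma 9 are polynomial.

*Restriction 1.* Fix a PSPACE-complete set $A$ of positive integers written in binary. A counter machine has a finite control and finitely many nonnegative counters. In one step it tests which counters are zero, changes state, and changes each counter by at most one.

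Storing the two halves of a tape as numbers simulates a Turing machine that uses space $S$ by a counter machine whose counters stay below $2^{O(S)}$ [22]. So there are a fixed deterministic counter machine and a fixed polynomial $p$ with the following property. Started with $K$ in its first counter and $0$ in the others, the machine decides whether $K\in A$, and its counters never exceed $2^{p(|K|)}$. Here $|K|$ is the bit length of $K$.

Let the machine stay unchanged after halting. Add a new initial state, encoded by all-zero bits, which increments the first counter until it reaches $K$ and then starts the machine.

The circuit performs one step per round. It holds the state bits and the counters in gates read by backward wires, so round $0$ represents the initial configuration. For a counter $\kappa$ and $a\in\{1,K\}$, the truth value of $\kappa\ge a$ is
$$\min\big(1,(\kappa+1-a)^+\big).$$
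From these tests and the state bits, a fixed Boolean circuit computes the next state. It also computes, for each counter, bits $e^{\uparrow}$ and $e^{\downarrow}$ saying whether to increment or decrement it. Three dist gates then give the new value
$$\Big|\,\big|(\kappa+1)-|1-e^{\uparrow}|\big|-e^{\downarrow}\Big|=\kappa+e^{\uparrow}-e^{\downarrow}.$$
The alarm fires in the rejecting state.

The gates and wires do not depend on $K$, apart from one shift. The circuit is $B$-bounded for $B=K+2^{p(|K|)}+1$, a number of polynomial bit length. Lemma 9 now gives, in polynomial time, a system with a fixed number of tasks and processors that is schedulable exactly when $K\in A$. ∎

**Corollary 15.** *There are constants $n_1,m_1$ with the following property. For every $K\ge1$, some single-rate system with implicit deadlines, $n_1$ tasks and period $T=O(K)$ is schedulable by Idling Gang EDF on $m_1$ processors, and every eventual period of its schedule is at least $2KT$.*

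*Proof.* Apply the last construction to a machine that counts up to $K$ and back down to $0$ forever. Take $B=K+1$ and feed the alarm with the constant $0$.

The blocker runs for one time unit at the same point of each round, so every eventual period is a multiple of $T$. The start of a barrier reveals the value of its gate, so the counter repeats with that period too. The counter moves by at most one per round and visits both $0$ and $K$ infinitely often. A period therefore takes at least $2K$ rounds. ∎

## 6 Conclusion and Future Work

The three predictable Gang schedulers of [1] share one exact test under fixed task priorities, but they differ under EDF, even for tasks with a common period.

Limited Gang EDF is monotone in its backlog. A schedulable system therefore eventually repeats with the hyperperiod, and a single backlog vector certifies it. Deciding whether this certificate exists amounts to a mean-payoff game when relative deadlines are equal, and is NP-complete when one of them may differ. Idling and Limited Slack Reclaiming protect against early completions without making the backlog monotone. With a bounded number of tasks, their worst-case schedules can already carry out polynomial-space computations.

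We have not tried to minimize the constants. The complexity of Limited Gang EDF for single-rate constrained-deadline systems on two to seven processors remains open, as do the smallest numbers of tasks and processors for which Theorem 14 holds.
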